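# The Limits of Convex Regularization for Weight Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Akhtiamov, Ghane and Hassibi observed that $\ell_\infty$ regularization pushes the weights of a linear classifier to two values, so that each can be stored in one bit. We determine how far this idea can go. We study a Gaussian mixture observed through $d$ Gaussian random features, and the class of methods that minimize a convex loss plus a convex regularizer and then round the solution. Neither function has to be smooth or separable, and the training set may have any size and corrupted labels. For decaying covariance spectra we find the smallest asymptotic loss of a one-bit classifier in this class, including the constant, and show that an $\ell_\infty$ constraint attains it. This optimum is polynomially worse than what a simple non-convex algorithm achieves. For eigenvalues $j^{-\alpha}$, the best convex method costs as much as a ridge penalty of strength $d^{-(2-1/\alpha)}$, while sequential rounding reaches $d^{-\min(\alpha,2)}$. When $1<\alpha\le2$, one bit per weight is therefore enough to keep the full-precision rate, but a convex method with uniform levels needs about $\frac{\alpha-1}{2}\log_2 d$ bits per weight.

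## 1 INTRODUCTION

Regularization is an attractive way to compress a model. One adds a convex penalty whose minimizers are almost quantized, solves a tractable problem, and rounds what is left. Akhtiamov, Ghane and Hassibi [1] showed that this works well for an isotropic Gaussian mixture, even with mislabeled data, and proposed studying other losses and regularizers.

Real features are far from isotropic. A good quantizer should then steer its errors away from the few directions that carry most of the variance. Can a well-designed convex program do this, and which program does it best? We answer both questions. A convex program can protect any given direction, but each protected direction leaves one weight unquantized. Rounding these weights puts noise back into every direction. We show that this trade-off cannot be avoided, and we compute its optimum.

## 2 RELATED WORKS AND OUR CONTRIBUTION

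The analysis in [1] uses the Convex Gaussian Min-Max Theorem (CGMT) [2]. It was extended to several classes in [3], and [4] quantizes the hidden layers of a random features model while leaving the trained layer unquantized. The use of $\ell_\infty$ bounds for quantization goes back to Kashin representations [5]. Piecewise-affine regularizers for several levels appear in [6], and Ma and Xiao [7] bound the number of weights they leave unquantized by the sample size. Convex relaxation followed by rounding has also been analyzed for one-bit precoding over isotropic channels [8].

The closest result in spirit is the barrier of Celentano and Montanari [9] for convex penalties in linear regression. It concerns estimation error, with squared loss, isotropic design and proportional dimensions. Information-theoretic limits of weight quantization are studied in [10, 11], and scaling laws for low-precision stochastic gradient descent in [12, 13]. We know of no earlier lower bound for quantization by general convex programs. Our contributions are the following.

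- We prove a lower bound that covers all convex losses, convex regularizers and rounding rules, under a weak condition on the numerical range of the solution (Theorem 1).
- We match it by $\ell_\infty$-constrained quadratic minimization. The match is exact for one bit and within a factor $\pi/2$ for more levels (Theorem 2).
- We deduce an unconditional polynomial gap between convex regularization and efficient non-convex rounding (Corollary 1).

The CGMT controls events about the solution, whereas we need the image of the *rounded* solution under the same random matrix. We use the Kac–Rice formula instead, as [14] does for empirical risk minimization. We combine it with a nonlinear Gaussian change of variables in the manner of Ramer [15]. The non-convex benchmark adapts the multiscale majority algorithm of Kim and Roche [16], and we claim no novelty for its idea.

## 3 PRELIMINARIES

### 3.1 Gaussian mixture model with random features

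The label $y=\pm1$ is uniform, and the latent vector is $z\sim\mathcal N(y\mu,\Lambda)$ in $\mathbb R^p$. Here $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_p)\succ0$. The features are $x=G^Tz$, where $G\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. A vector $w\in\mathbb R^d$ predicts $\mathrm{sign}(w^Tx)$. Taking $\|\mu\|=1$, $\Lambda=\sigma^2I/p$ and $p\to\infty$ gives the model of [1] with opposite means.

Write $\theta_*=\Lambda^{-1}\mu$, $\|v\|_\Lambda^2=v^T\Lambda v$ and $\bar\lambda=\operatorname{tr}\Lambda/d$. We measure a classifier by its *deficit*
$$D(w)=\min_{\delta\in\mathbb R}\|\delta Gw-\theta_*\|_\Lambda^2 .$$

**Lemma 1.** *If $Gw\neq0$, the better of $w$ and $-w$ has generalization error $Q\big(\sqrt{\|\theta_*\|_\Lambda^2-D(w)}\big)$, where $Q$ is the standard normal tail.*

Throughout, $d\to\infty$ and all parameters may depend on $d$. For a fixed constant $C_0$ we assume
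$$p\le d^{C_0},\qquad \operatorname{tr}\Lambda\ge\lambda_1\log^2d. \tag{1}$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. The letters $C,c$ denote positive absolute constants, and $\mathrm{poly}$ denotes a fixed power of $d$. For $v\ne0$ we put $\hat v=v/\|v\|$ and $P_v=I-\hat v\hat v^T$.

### 3.2 The benchmark with oracle access to $\mu$ and $\Lambda$

All our results have the form $D\approx R(\rho)$, where
$$R(\rho)=\min_v\ \|v-\theta_*\|_\Lambda^2+\rho\|v\|^2=\rho\,\theta_*^T\Lambda(\Lambda+\rho I)^{-1}\theta_* .$$
Thus a method is summarized by the strength $\rho$ of an equivalent ridge penalty. The same expression describes random codebooks in [11]. The function $R$ is nondecreasing and concave, with $R(0)=0$.

**Lemma 2.** *If $p\ge4d$, then w.o.p. every $w\in\mathbb R^d$ has $D(w)\ge R(\lambda_{4d})/5$.*

### 3.3 Convex schemes in the presence of corrupted labels

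**Definition 1.** A *convex scheme* consists of proper closed convex functions $\ell$ on $\mathbb R^p$ and $f$ on $\mathbb R^d$, together with a measurable rounding rule, none of which depends on $G$. The scheme solves
$$\min_w\ \ell(Gw)+f(w).$$
Its *solution* is the pair $(w,u)$ of least norm with $u\in\partial\ell(Gw)$ and $-G^Tu\in\partial f(w)$. Its *output* $s\in\mathbb R^d$ is the value of the rounding rule at $\mathcal F=(w,u,Gw,G^Tu)$.

**Definition 2.** The solution is *regular* if it exists, $w\neq0$, $u\ne0$, and $\big|\log(\|u\|/\|w\|)\big|<d^{C_0}$.

Regularity only asks that the loss be active and that one ratio be representable with polynomially many digits.

Empirical risk minimization is the case $\ell(\theta)=\sum_i\mathrm{loss}(\tilde y_i,z_i^T\theta)$, after conditioning on the latent training set. The labels $\tilde y_i$ may be corrupted in any way that does not involve $G$. The squared loss gives the objective of [1]. Constraints, margin maximization and population losses are also covered. Some independence from $G$ is necessary, because the indicator of the best binary vector is itself convex.

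The $m$ uniform levels are $\mathcal A_m=\{-1,-1+\frac2{m-1},\dots,1\}$, where $2\le m\le d^{C_0}$. Define
$$\tau=\frac{\bar\lambda}{6(m-1)^2},\qquad H=\sum_{\lambda_j\le\tau}\lambda_j+\sum_{\lambda_j>\tau}\Big(2\tau-\frac{\tau^2}{\lambda_j}\Big),\qquad \rho_m=\frac Hd. \tag{2}$$

### 3.4 Two Gaussian comparison lemmas

Let $\mathcal E$ be the event that the solution is regular and $\|G\|<2(\sqrt p+\sqrt d)$. The norm bound holds w.o.p. Given an integer $k\ge0$, define $\gamma,\chi>0$ and vectors $g,h$ by
$$\gamma\chi=k+1,\qquad\gamma-\chi=\hat u^TG\hat w,\qquad G\hat w=g-\chi\hat u,\qquad G^T\hat u=h+\gamma\hat w. \tag{3}$$
Then $\langle g,\hat u\rangle=\gamma$ and $\langle h,\hat w\rangle=-\chi$. The vectors $g,h$ play the role of the Gaussian vectors in the auxiliary problem of the CGMT.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{p+d}$. Let $\Pi_k(S)$ be the product of the $k$ smallest eigenvalues of a symmetric matrix $S$. Fix a constant $B$. Call a $C^1$ vector field $a$ *admissible* if $\|a(0)\|\le d^B$ and its Jacobian $\nabla a$ is symmetric, $d^B$-Lipschitz and of norm at most $\frac12$.

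**Lemma 3.** *For every convex scheme there is a random integer $0\le k<\min(p,d)$, possibly on an enlarged probability space, with the following property. For all admissible $a$ on $\mathbb R^d$ and $b$ on $\mathbb R^p$, and every probability density $\pi=e^V\varphi$ with $d^B$-Lipschitz $V$,*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\,\frac{\pi\big(g+\chi b(\hat u),\,h-\gamma a(\hat w)\big)}{\varphi(g,h)}\,\Pi_k\big(I+\nabla a(\hat w)\big)\,\Pi_k\big(I+\nabla b(\hat u)\big)\right]\le\mathrm{poly}.$$
*The exponent depends only on $B$ and $C_0$.*

**Lemma 4.** *Work on the event that the solution exists and $w,u\ne0$. Let a unit vector $e\perp w$ and a set $S\subset\mathbb R^p$ depend measurably on $\mathcal F$. If $S$ always has $\mathcal N(0,P_u)$-measure at most $\epsilon$, then $\mathbb P(P_uGe\in S)\le9\sqrt\epsilon$.*

### 3.5 Approach and intuition

The integer $k$ counts the degrees of freedom of the solution. In $G\hat w=g-\chi\hat u$, the vector $g$ is noise, and $-\chi\hat u$ both carries the signal and cancels part of that noise. Three facts govern the outcome.

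- If a fraction $t_j$ of the noise is cancelled in direction $j$, then $\sum_jt_j$ is essentially at most $k$. This is Lemma 3 with a linear field $b$.
- The squared distance from $w$ to the levels is at least that of $k$ weights spread uniformly between levels, namely $k/(3(m-1)^2)$. This is Lemma 3 with a periodic field $a$.
- The rounding error passes through $G$ as fresh white noise. This is Lemma 4.

Each degree of freedom therefore costs $2\tau$. Direction $j$ contributes $\min_{0\le t\le1}\{\lambda_j(1-t)^2+2\tau t\}$, and these contributions add up to $H$.

## 4 MAIN RESULTS

### 4.1 Precise results

**Theorem 1 (Lower bound for every convex scheme).** *Assume (1), fix $\eta>0$, and let $0<\rho=o(\bar\lambda)$. Consider a convex scheme satisfying one of the following conditions.*

*(a) Its output lies in $\mathcal A_m^d$, and $\rho\le\rho_m$. For $m=2$ it suffices that $\rho\le\frac\pi2\rho_2$.*

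*(b) Its output has at most $m$ distinct entries, whose values may depend on the solution. Here $m$ is fixed and $\rho\le cm^{-3}\rho_2$.*

*Then the probability that the solution is regular and*
$$D(s)<(1-\eta)R(\rho)$$
*is $d^{-\omega(1)}$, uniformly over schemes.*

For the matching scheme, fix a target $v\in\mathbb R^p\setminus\{0\}$ and set
$$A_0=\mathrm{diag}\big((1-\tau/\lambda_j)_+\big),\qquad A=P_vA_0P_v,\qquad M=A(I-A)^{-1}.$$

**Theorem 2 ($\ell_\infty$ regularization attains the bound).** *Assume (1) and $\rho_m=o(\tau)$, and fix $\eta>0$. Let $w$ solve*
$$\min_{\|w\|_\infty\le1}\ \tfrac12(Gw)^TM(Gw)-\sqrt{2/\pi}\;d\;\hat v^TGw,$$
*and let $s$ be a nearest point of $\mathcal A_m^d$. Then w.o.p. the solution is regular and*
$$D(s)\le(1+\eta)\Big(\|v-\theta_*\|_\Lambda^2+\frac\pi2\rho_m\|v\|^2\Big).$$
*The best target gives $D(s)\le(1+\eta)R(\frac\pi2\rho_m)$.*

**Remark 1.** Suppose the spectrum decays, in the sense that $\sum_j\min(\lambda_j,\bar\lambda)=o(\operatorname{tr}\Lambda)$. Then $\rho_2=o(\bar\lambda)$ and both theorems apply with $m=2$. The optimal one-bit deficit over convex schemes with regular solutions is
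$$(1+o(1))\,R\big(\tfrac\pi2\rho_2\big).$$
The factor $\pi/2$ is the one-bit loss found in [1]. When $\rho_2$ is of order $\bar\lambda$, we do not determine the constant.

**Remark 2.** By a union bound, Theorem 1 still holds for the best of polynomially many schemes, even if the true test error is used to choose among them. Theorem 2 needs $\Lambda$ but accepts any target independent of $G$, such as a latent ridge estimate computed from mislabeled data.

### 4.2 Explicit rates for power laws

**Corollary 1.** *Let $\lambda_j=j^{-\alpha}$ and $\lambda_j\theta_{*j}^2=j^{-\beta}$, with $\alpha>1$, $1<\beta<\alpha+1$ and $4d\le p\le d^{C_0}$. Let $2\le m\le d^{(\alpha-1)/2-\eta}$ for a fixed $\eta>0$. Up to powers of $\log d$, the following deficits hold w.o.p., where $\nu=(\beta-1)/\alpha$.*

| Method | Deficit |
|---|---|
| Best regular convex scheme with $m$ uniform levels | $\big(d^{-(2-1/\alpha)}\,m^{-2(1-1/\alpha)}\big)^{\nu}$ |
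| One-bit algorithm of Section 5 | at most $d^{-\min(\alpha,2)\nu}$ |
| Any real weights | at least $d^{-\alpha\nu}$ |

We have $2-1/\alpha<\min(\alpha,2)$ for every $\alpha>1$, so convexity always costs a polynomial factor at a fixed bit width. By Theorem 1(b), non-uniform levels do not change this. For $\alpha\le2$ the last two rows agree, while the first stays polynomially larger unless $\log_2m\ge(\frac{\alpha-1}2-o(1))\log_2d$.

## 5 A NON-CONVEX COMPRESSION SCHEME

A convex scheme loses because nothing corrects its rounding errors. The following algorithm fixes the weights in blocks of decreasing size, and each block corrects the most harmful errors of the previous one.

Let $n_0=\lceil\log^2d\rceil$, and choose $N$ with $2^{N+1}n_0\le d<2^{N+2}n_0$. Split the columns $G_j$ into blocks $0,\dots,N$. Block $i\ge1$ has size $d_i=2^{N-i}n_0$, and block $0$ has the remaining $d_0>d/2$ columns. For $1\le i\le N$, let $E_i$ project onto the coordinates $j\le r_i:=\lfloor d_i/100\rfloor$. Put $E_0=I$, $E_{N+1}=0$ and $r_{N+1}=0$.

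Start from $e_0=(d_0/2)\hat v$. For $i=0,\dots,N$:

1. Set $y_i=E_ie_i$. If $y_i=0$, let $\hat y_i$ be any unit vector.
2. Go through block $i$, choosing each $s_j=\pm1$ so that the running sum of $s_j\langle G_j,\hat y_i\rangle$ moves toward $\|y_i\|$.
3. Set $e_{i+1}=e_i-\sum_{j\in\text{block }i}s_jG_j$.

**Theorem 3.** *Assume (1). The algorithm uses $O(pd)$ operations, and w.o.p.*
$$D(s)\le2\|v-\theta_*\|_\Lambda^2+\frac{C\|v\|^2}{d^2}\sum_j\lambda_j\min(j,d).$$

## 6 CONCLUSION

For decaying spectra, the $\ell_\infty$ regularizer proposed in [1], paired with a suitable quadratic loss, is asymptotically the best convex route to a one-bit classifier. The route itself is polynomially suboptimal, and no choice of convex loss, regularizer or rounding rule repairs it. Our proofs use Gaussian linear features and a single convex program. Nonlinear features, and the rates attainable with a fixed number of adaptive convex programs, remain open.

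## A USEFUL TECHNICAL RESULTS

**Gaussian estimates.** Put $L=\log^{3/2}d$. Let $n$ be standard Gaussian, and fix a vector $y$ and a matrix $S\succeq0$. Outside probability $Ce^{-L}$,
$$|\langle y,n\rangle|\le C\sqrt L\|y\|,\qquad|n^TSn-\operatorname{tr}S|\le C\big(\sqrt{L\|S\|\operatorname{tr}S}+L\|S\|\big). \tag{4}$$

**A duality formula.** Let $q=-\rho\Lambda(\Lambda+\rho I)^{-1}\theta_*$. For all $Y,\zeta\in\mathbb R^p$,
$$\|Y\|_\Lambda^2\ge2\langle\zeta,Y\rangle-\zeta^T\Lambda^{-1}\zeta,\qquad-2\langle q,\theta_*\rangle-q^T\Lambda^{-1}q=R(\rho)+\|q\|^2/\rho. \tag{5}$$
Both statements can be checked coordinatewise.

**Smoothing.** Write $X=(w,u)$, $F(X)=f(w)+\ell^*(u)$ and $J_GX=(G^Tu,-Gw)$. The matrix $J_G$ is antisymmetric. The solution is the least-norm zero of the maximal monotone operator $\partial F+J_G$. Set $X=\infty$ if there is no zero.

*There are smooth strongly convex $F_n$, independent of $G$, whose solutions $X_n$ converge almost surely to $X$.*

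Indeed, as $\epsilon\downarrow0$ the zero of $\partial F+J_G+\epsilon I$ tends to the least-norm zero, or to infinity if none exists [17, Chapter 23]. For fixed $\epsilon$ and small $t$, it is the fixed point of the contraction $X\mapsto\mathrm{prox}_{tF}(X-tJ_GX-t\epsilon X)$. Mollified Moreau envelopes approximate $F$ with pointwise convergence of the proximal maps, so the fixed points converge. A diagonal sequence gives $F_n$.

**Two determinant facts.** Let $K+K^T\succeq0$, so that all principal minors of $K$ are nonnegative in every orthonormal basis. Let $c_k$ be the coefficient of $(t_1t_2)^k$ in $\det(K+\mathrm{diag}(t_1P_w,t_2P_u))$. Let $\tilde G=P_uG'P_w$ with $G'$ standard Gaussian. For positive semidefinite operators $S_1$ on $w^\perp$ and $S_2$ on $u^\perp$,
$$\mathbb E\det(K+J_{\tilde G})=\sum_kk!\,c_k,\qquad\det\big(K+\mathrm{diag}(S_1,S_2)\big)\ge c_k\,\Pi_k(S_1)\,\Pi_k(S_2). \tag{6}$$

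*Proof.* Use bases containing $\hat w$ and $\hat u$, and expand the determinant of a sum into products of complementary minors. A nonzero minor of $J_{\tilde G}$ is, up to sign, a product of two minors of $\tilde G$. Distinct minors of a Gaussian matrix are orthogonal in $L^2$. So only the principal minors of $J_{\tilde G}$ with $k$ indices in each block survive the expectation. Each is the square of a $k\times k$ Gaussian determinant and has mean $k!$. This gives the identity.

For the inequality, diagonalize $S_1$ and $S_2$. All terms of the expansion are nonnegative, and we keep those with $k$ eigenvalues from each operator. ∎

**A Kac–Rice formula.** Let $F$ be smooth and strongly convex, with $\nabla F(0)\ne0$ (otherwise $X=0$). On the half-space $\mathcal C=\{X:\langle X,\nabla F(0)\rangle<0\}$, the equation $\langle X,\nabla F(rX)\rangle=0$ has a unique positive root $r(X)$, which is smooth in $X$. Define
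$$T(X)=\nabla F\big(r(X)X\big)/r(X).$$
Then $T$ is positively homogeneous of degree one and $\langle X,T(X)\rangle=0$. It is also monotone: with $Y_i=r(X_i)X_i$,
$$\langle X_1-X_2,T(X_1)-T(X_2)\rangle=\frac{\langle Y_1-Y_2,\nabla F(Y_1)-\nabla F(Y_2)\rangle}{r(X_1)r(X_2)}\ge0 .$$

The zeros of $T+J_G$ form the ray through the solution. So this field, which is tangent to spheres, has exactly one zero $X$ on $\Omega=\mathcal C\cap\{\|X\|=\sqrt2\}$. There its derivative annihilates $X$ on both sides. On $(\nabla r)^\perp$ the derivative agrees with the invertible matrix $\nabla^2F+J_G$, so the zero is nondegenerate.

Fix $X=(w,u)\in\Omega$ with $w,u\ne0$. Conditionally on $J_GX=-T(X)$ we have $G=G_X+\tilde G$, where $G_X$ is the unique solution of this equation with $P_uG_XP_w=0$. The matrix $G_X$ has rank at most two. Moreover,
$$J_GX=\big(\|u\|P_wG^T\hat u,\,-\|w\|P_uG\hat w\big)+(\hat u^TG\hat w)\big(\|u\|\hat w,\,-\|w\|\hat u\big).$$
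Hence the density of $J_GX$ on $X^\perp$, evaluated at $-T(X)$, is
$$p_X=(2\pi)^{-(p+d-1)/2}\,2^{-1/2}\,\|u\|^{1-d}\|w\|^{1-p}\,e^{-\|G_X\|_F^2/2}.$$

The weighted Kac–Rice formula [18, Chapter 6] expresses an expected sum over zeros as the integral of this density times the conditional expectation of the weight and the Jacobian. For measurable $\Phi\ge0$ supported on $\{w,u\neq0\}$ it reads
$$\mathbb E\,\Phi(X,G)=\int_\Omega p_X\,\mathbb E\big[\det(K_X+J_{\tilde G})\,\Phi(X,G_X+\tilde G)\big]\,dX. \tag{7}$$
Here $K_X=\nabla T(X)+J_{G_X}+\hat X\hat X^T$, and $K_X+K_X^T\succeq0$ by monotonicity.

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 1

With $\theta=Gw$, the variable $y\,w^Tx$ has law $\mathcal N(\mu^T\theta,\|\theta\|_\Lambda^2)$. Since $\mu^T\theta=\langle\theta_*,\theta\rangle_\Lambda$, Pythagoras gives $(\mu^T\theta)^2/\|\theta\|_\Lambda^2=\|\theta_*\|_\Lambda^2-D(w)$. ∎

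### B.2 Proof of Lemma 2

Let $\rho=\lambda_{4d}$. Project onto a $(4d-1)$-dimensional subspace of the first $4d$ coordinates that is orthogonal to $\theta_*$. The projected matrix has least singular value at least $\sqrt{d/2}$ w.o.p. Hence $\|Gw-\theta_*\|_\Lambda^2\ge\rho d\|w\|^2/2$ for all $w$.

Also $\|G^Tq\|^2\le2d\|q\|^2$ w.o.p., so (5) with $\zeta=q$ gives $\|Gw-\theta_*\|_\Lambda^2\ge R(\rho)-2\rho d\|w\|^2$. Add four times the first bound to the second. ∎

### B.3 Proof of Lemma 3

First let $F$ be smooth and strongly convex. Let $\epsilon_0$ be a sufficiently small inverse power of $d$, depending only on $B$ and $C_0$.

The substitution $(w,u)\mapsto(tw,u/t)$ gives a problem of the same type with the same $G,\hat w,\hat u$. Cut the regular range of $\|u\|/\|w\|$ into $\mathrm{poly}$ intervals with endpoint ratio $1+\epsilon_0$. We define $k$ and prove the bound on each interval separately. We may thus assume $1\le\|u\|/\|w\|<1+\epsilon_0$, so that on $\Omega$ both norms are $1+O(\epsilon_0)$.

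For $X\in\Omega$, let $k=k(X)$ maximize $k!\,c_k$ for the matrix $K_X$. By (3),
$$\|G_X\|_F^2=\|P_ug\|^2+\|P_wh\|^2+(\gamma-\chi)^2=\|g\|^2+\|h\|^2-2(k+1).$$
Stirling's formula gives $e^{k+1}k!\le e\sqrt{k+1}\,(k+1)^k$. Together with (6), this yields
$$p_X\,\mathbb E\det(K_X+J_{\tilde G})\le\mathrm{poly}\cdot\varphi(g,h)\,(\gamma\chi)^k\,c_k. \tag{8}$$

On $\mathcal E$, the numbers $\|G_X\|$, $\gamma^{\pm1}$ and $\chi^{\pm1}$ are at most $\mathrm{poly}$. Partition the points $X$ with these bounds into $\mathrm{poly}$ cells, so that on each cell $\gamma,\chi$ are within a factor $1+\epsilon_0$ of constants $\gamma_0,\chi_0$. For one cell, define on $\mathcal C$
$$\Psi(X)=T(X)+\big(\gamma_0(w+a(w)),\ \chi_0(u+b(u))\big).$$
This map is strongly monotone with modulus $\min(\gamma_0,\chi_0)/2$. It is therefore injective, and $\|(\nabla\Psi)^{-1}\|\le\mathrm{poly}$.

Let $X$ lie in the cell and let $1\le t\le1+\epsilon_0$. Put $g'=g+\chi b(\hat u)$ and $h'=h-\gamma a(\hat w)$. Since $T(X)=(-G_X^Tu,G_Xw)$,
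$$\Psi(tX)=(-h',g')+O(\epsilon_0\,\mathrm{poly}).$$
So $\pi(g',h')\le C\tilde\pi(\Psi(tX))$, where $\tilde\pi(y_1,y_2)=\pi(y_2,-y_1)$ is again a probability density.

Let $S_1$ and $S_2$ be the compressions of $\gamma_0(I+\nabla a(tw))$ and $\chi_0(I+\nabla b(tu))$ to $w^\perp$ and $u^\perp$. We have $\nabla T(tX)=\nabla T(X)$. Hence $K_X+\mathrm{diag}(S_1,S_2)$ differs from $\nabla\Psi(tX)$ by a matrix of rank at most $9$ and norm at most $\mathrm{poly}$. Cauchy interlacing, the Lipschitz bounds on $\nabla a$ and $\nabla b$, and (6) now give
$$(\gamma\chi)^kc_k\,\Pi_k(I+\nabla a(\hat w))\,\Pi_k(I+\nabla b(\hat u))\le C\det\big(K_X+\mathrm{diag}(S_1,S_2)\big)\le\mathrm{poly}\cdot\det\nabla\Psi(tX).$$

By (7) and (8), the cell contributes at most
$$\mathrm{poly}\int_{\rm cell}\tilde\pi(\Psi(tX))\det\nabla\Psi(tX)\,dX$$
to the expectation in the lemma. Average over $t\in[1,1+\epsilon_0]$. In polar coordinates the result is at most $(\mathrm{poly}/\epsilon_0)\int_{\mathcal C}\tilde\pi(\Psi)\det\nabla\Psi$. The last integral is at most $1$, because $\Psi$ is injective. Summing over cells and intervals proves the smooth case.

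In general, apply this to $F_n$ to get integers $k_n$. Along a subsequence, $(G,k_n)$ converges in law to some $(G,k)$. The law of $G$ is fixed and $X_n\to X$ almost surely, so $(G,X_n,k_n)\to(G,X,k)$ in law. The event $\mathcal E$ is defined by open conditions, so the integrand is nonnegative and lower semicontinuous. The bound therefore passes to the limit. ∎

### B.4 Proof of Lemma 4

In the smooth case the zero $X\in\Omega$ determines $\mathcal F$. By (7), given $X$, the matrix $\tilde G$ has density proportional to $\det(K_X+J_{\tilde G})$ with respect to its Gaussian law. Condition also on $\tilde G$ restricted to $e^\perp$.

The vector $P_uGe=\tilde Ge$ enters one row and one column of $J_{\tilde G}$. Its density with respect to $\mathcal N(0,P_u)$ is therefore a nonnegative polynomial $U$ of degree at most two. Gaussian hypercontractivity gives $\|U\|_4\le3\|U\|_2$, and Hölder's inequality then gives $\|U\|_2\le9\|U\|_1=9$. So for an independent standard Gaussian $n$, any $e=e(\mathcal F)\perp w$ and any $\Phi\ge0$,
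$$\mathbb E\,\Phi(\mathcal F,P_uGe)\le9\,\big(\mathbb E\,\Phi(\mathcal F,\|e\|P_un)^2\big)^{1/2}.$$

This inequality passes from $F_n$ to $F$ when $e=P_we_0(\mathcal F)$ with $e_0$ continuous, and $\Phi$ is continuous with compact support in $\{w,u\ne0\}$. Almost sure approximation extends it to measurable $e_0$, and regularity of Borel measures extends it to measurable $\Phi$. Take $\Phi$ to be the indicator of $S$. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Common setup

Take $\eta$ small and $B$ large in terms of $C_0$. The statements in C.1–C.3 hold on $\mathcal E$, outside an event of probability $d^{-\omega(1)}$.

Let $W=\mathrm{diag}(\min(\lambda_j,\tau))$ and $\Gamma=W^2\Lambda^{-1}$. Then $\Gamma\preceq W\preceq\tau I$ and
$$H=2\operatorname{tr}W-\operatorname{tr}\Gamma=\operatorname{tr}\Gamma+2\tau\operatorname{tr}A_0\ge\operatorname{tr}W .$$
Also $\operatorname{tr}W/\tau\ge\min(\operatorname{tr}\Lambda/\lambda_1,6d)\ge\log^2d$. Hence $\tau L=o(H)$.

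Lemma 3 with $V=0$ and Markov's inequality give, for polynomially many pairs $(a,b)$ at once,
$$\log\Pi_k(I+\nabla a)+\log\Pi_k(I+\nabla b)\le L-\gamma\langle h,a\rangle+\tfrac12\gamma^2\|a\|^2+\chi\langle g,b\rangle+\tfrac12\chi^2\|b\|^2. \tag{9}$$
Here $a$ is evaluated at $\hat w$ and $b$ at $\hat u$.

Next, let $S$ be a fixed set of Gaussian measure at least $1-\mathrm{poly}\cdot e^{-L}$. Apply Lemma 3 with $a=b=0$ and $V=L\min(1,d^{B-1}\mathrm{dist}(\cdot,S))-\text{const}$. It shows that $(g,h)$ is within $d^{1-B}$ of $S$. In particular, (4) holds for $g$, and
$$\|h\|=(1+o(1))\sqrt d,\qquad\|h\|_1=(1+o(1))\sqrt{2/\pi}\,d .$$

For an output $s\ne0$, write $\hat s=\kappa\hat w+\sqrt\varepsilon\,e$, where $e\perp w$ is a unit vector and $\kappa^2+\varepsilon=1$. Changing the sign of $s$, we may assume $\kappa\ge0$. By (3),
$$G\hat s=\kappa g-\sigma\hat u+\sqrt\varepsilon\,\xi,\qquad\xi=P_uGe,\qquad\sigma=-\langle h,\hat s\rangle=\kappa\chi-\sqrt\varepsilon\langle h,e\rangle. \tag{10}$$
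Let $\mathcal V$ be a subspace of dimension at most three that is determined by $\mathcal F$. Lemma 4, (4) and $\lambda_1L=o(\operatorname{tr}\Lambda)$ give
$$\|\xi\|_\Lambda^2=(1+o(1))\operatorname{tr}\Lambda,\qquad|\langle\xi,y\rangle_\Lambda|\le o(1)\,\|\xi\|_\Lambda\|y\|_\Lambda\quad\text{for all }y\in\mathcal V. \tag{11}$$
Although $g$ depends on $k$, it lies in $\mathrm{span}(Gw,u)$, which is determined by $\mathcal F$.

### C.2 Proof of Theorem 1

In case (b), use the quantities $\tau,W,\Gamma,H$ for two levels. Since $\|\theta_*\|_\Lambda^2\ge R(\rho)$, we may assume $s\ne0$ and $\delta\ne0$. All bounds below are uniform in $\delta$.

**Step 1: duality.** Put $Z=\kappa g-\sigma\hat u-\theta_*/\delta$. By (10) and (11),
$$\|\delta G\hat s-\theta_*\|_\Lambda^2\ge(1-o(1))\,\delta^2\big(\|Z\|_\Lambda^2+\varepsilon\operatorname{tr}\Lambda\big). \tag{12}$$
Let $\rho'=(1-C'\eta)\rho$ for a large absolute constant $C'$, and define $q$ using $\rho'$. Apply (5) with $Y=\delta Z$ and $\zeta=q+t\delta Wg$, where $0\le t\le1$. The terms that pair $q$ with $g$ or $\hat u$ are
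$$2\delta\big(\kappa\langle q,g\rangle-\sigma\langle q,\hat u\rangle-t\langle\Lambda^{-1}Wq,g\rangle\big)\ge-2|\delta|\,\|q\|\,\bar\sigma,\qquad\bar\sigma:=|\sigma|+C\sqrt L .$$
Completing the square with $\|q\|^2/\rho'$ and using $t^2\le t$, we get
$$\delta^2\|Z\|_\Lambda^2\ge R(\rho')+\delta^2\Big[t\big(2\langle Wg,Z\rangle-g^T\Gamma g\big)-\rho'\bar\sigma^2\Big]. \tag{13}$$

If $\varepsilon\operatorname{tr}\Lambda\ge\rho\bar\sigma^2$, then (12) and (13) with $t=0$ already give the lower bound $(1-o(1))R(\rho')$. So assume the opposite. Since $\rho=o(\bar\lambda)$ and $\bar\sigma\le2\sqrt d$, it follows from (10) that
$$\varepsilon d=o(\bar\sigma^2),\qquad\kappa=1-o(1),\qquad\sigma=\chi+o(\chi+\sqrt L). \tag{14}$$
We claim that
$$2\langle Wg,Z\rangle-g^T\Gamma g\ge(1-C\eta)H-C\eta\|Z\|_\Lambda^2-\Theta\,\varepsilon\operatorname{tr}\Lambda, \tag{15}$$
where $\Theta=1+C\eta$ in case (a) and $\Theta=Cm^3d/\bar\sigma^2\ge1$ in case (b). By (4), $g^TWg=\operatorname{tr}W+o(H)$ and $g^T\Gamma g=\operatorname{tr}\Gamma+o(H)$. We also have $\|Wg\|^2\le C\tau H$ and $\|WZ\|^2\le\tau\|Z\|_\Lambda^2$.

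Suppose first that $\chi<\sqrt L$. Then $|\sigma|\le C\sqrt L$, so $|\sigma\langle Wg,\hat u\rangle|=o(H)$. By (4),
$$|\langle g,W\theta_*/\delta\rangle|\le C\sqrt L\,\big(\|Wg\|+\tau|\sigma|+\|WZ\|\big)\le o(H)+\eta\|Z\|_\Lambda^2 .$$
This proves (15), even without its last term. In Steps 2 and 3 we assume $\chi\ge\sqrt L$. Then (14) gives $\sigma/\chi=1+o(1)$, $\bar\sigma\le C\chi$ and $\varepsilon d=o(\chi^2)$.

**Step 2: degrees of freedom force rounding error.** We show that
$$2\tau k\le\Theta\,\varepsilon\operatorname{tr}\Lambda+o(H). \tag{16}$$

*Case (a).* The entries of $\hat s$ lie on the grid $\Delta\mathbb Z$ or $\Delta(\mathbb Z+\frac12)$, where $\Delta=2/((m-1)\|s\|)$. There are polynomially many such grids, because $(m-1)^2\|s\|^2$ is an integer at most $dm^2$.

Let $\{y\}$ be the signed displacement of $y$ from the nearest grid point, and put
$$\psi(y)=\{y\}-4\{y\}^3/\Delta^2 .$$
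Then $\psi$ is $C^1$, $|\psi(y)|\le|\{y\}|$, and $\psi'(y)=1-12\{y\}^2/\Delta^2\in[-2,1]$ is $12/\Delta$-Lipschitz. Set $E^2=\sum_j\{\hat w_j\}^2$, so that $E^2\le\|\hat w-\hat s\|^2=(1+o(1))\varepsilon$.

Apply (9) with $b=0$ and $a=\eta\psi$ acting coordinatewise. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
$$\eta k-12\eta E^2/\Delta^2-4\eta^2k\le L+\gamma\|h\|E+\gamma^2E^2 .$$
The last two terms are $o(k+1)$, because $\gamma=(k+1)/\chi$, $k+1\le d$ and $E^2d=o(\chi^2)$. Finally, $12/\Delta^2\le3(m-1)^2d=\operatorname{tr}\Lambda/(2\tau)$. This gives (16).

*Case (b).* Choose a power of two $\Delta$ with $\Delta\le\chi/(100d)<2\Delta$. Cut $\mathbb R/\Delta\mathbb Z$ into $4m$ equal arcs. Each value taken by $\hat s$ rules out at most three arcs, so some arc $I_0$ is at distance at least $\Delta/(4m)$ from all these values.

Let $\psi'$ equal $1$ minus a tent of height $8m$ supported on $I_0$. It has mean zero, so it has a $\Delta$-periodic primitive with $|\psi|\le\Delta$. There are polynomially many such functions. The number $n_1$ of coordinates of $\hat w$ in $I_0$ satisfies
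$$n_1\le(4m/\Delta)^2\|\hat w-\hat s\|^2\le Cm^2\varepsilon d^2/\chi^2 .$$

Apply (9) with $b=0$ and $a=\psi/(16m)$. The left side is at least $k/(20m)-n_1$. Since $\|a\|\le\chi/(1600m\sqrt d)$, the right side is at most $L+(k+1)/(400m)$. Hence $k\le Cm(n_1+L)$, which gives (16).

**Step 3: degrees of freedom limit noise cancellation.** For $r\in\mathbb R$, take $a=0$ and $b(y)=-(\eta/\tau)W(y-r\theta_*)$. Then $\Pi_k(I+\nabla b)\ge(1-\eta)^k$. With $z=\chi(\hat u-r\theta_*)$, inequality (9) gives
$$\langle Wg,z\rangle\le(1+\eta)\tau k+\frac\eta{2\tau}\|Wz\|^2+\frac{2\tau L}\eta. \tag{17}$$
This holds for all $r$ at once. It is trivial when $\|Wz\|\ge2\tau\|g\|/\eta$. Otherwise $rW\theta_*/\tau$ lies on a segment of length $\mathrm{poly}$, and we apply (9) on a net of spacing $1/\mathrm{poly}$. The factor $2$ in the last term absorbs the net error.

Choose $r=-1/(\delta\sigma)$, so that $Z=\kappa g-(\sigma/\chi)z$. Then $\|Wz\|^2\le C\tau(H+\|Z\|_\Lambda^2)$, and (17) yields
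$$\langle Wg,Z\rangle\ge\operatorname{tr}W-(1+2\eta)\tau k-C\eta\big(H+\|Z\|_\Lambda^2\big).$$
Combining this with (16) proves (15), after enlarging the constant in $\Theta$.

**Step 4: conclusion.** Insert (15) in (13) with $t=1/\Theta$:
$$\delta^2\big((1+C\eta)\|Z\|_\Lambda^2+\varepsilon\operatorname{tr}\Lambda\big)\ge R(\rho')+\delta^2\big[(1-C\eta)H/\Theta-\rho'\bar\sigma^2\big].$$
We always have $\bar\sigma^2\le(1+o(1))d$. For $s\in\{\pm1\}^d$ we have $|\sigma|\le\|h\|_1/\sqrt d$, and so $\bar\sigma^2\le(2/\pi+o(1))d$. In case (a) the bracket is therefore nonnegative once $C'$ is large. In case (b) it is nonnegative because $\rho\le cm^{-3}H/d$.

By (12) and concavity of $R$, we obtain $D(s)\ge(1-C\eta)R(\rho)$. Rescaling $\eta$ finishes the proof. ∎

### C.3 Proof of Theorem 2

We have $Mv=0$ and $\|M\|\le\lambda_1/\tau\le\mathrm{poly}$. Also $\operatorname{rank}M\le\#\{j:\lambda_j>\tau\}\le H/\tau=o(d)$. The multiplier is $u=MGw-\sqrt{2/\pi}\,d\,\hat v$. It is nonzero and lies in a fixed subspace of dimension $o(d)$, on which $G^T$ is almost surely injective. Hence some constraint is active and $1\le\|w\|\le\sqrt d$. It follows that $\mathcal E$ holds w.o.p.

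**The optimality conditions.** Put $t=\gamma/\|w\|$, $\omega=\chi\|w\|/\|u\|$ and $A_\omega=\omega M(I+\omega M)^{-1}$. Substituting (3) in the optimality conditions gives
$$w=\mathrm{clip}_{[-1,1]}(-h/t),\qquad\chi\hat u=A_\omega g-a_0\hat v,\qquad a_0=\omega\sqrt{2/\pi}\,d/\|w\|. \tag{18}$$
Apply (9) with $a=0$ and $b(y)=\eta P_vy$. Here $\Pi_k(I+\nabla b)\ge(1+\eta)^{k-1}$ and $\chi P_v\hat u=A_\omega g$, so
$$k\le(1+C\eta)\,g^TA_\omega g+CL/\eta. \tag{19}$$
The matrix $A_\omega$ is dominated by the projection onto the range of $M$. Thus $g^TA_\omega g=o(d)$ and $k=o(d)$.

On the other hand, $k+1=\gamma\chi=\sum_j|h_j|\min(|h_j|,t)$. This sum increases with $t$ and is at least $t\|h\|_1-t^2d/4$. Hence $t=o(1)$. Only $o(d)$ coordinates have $|h_j|\le t$, and so
$$\|w\|^2\sim\|s\|^2\sim d,\qquad\chi\sim\sqrt{2d/\pi},\qquad k+1\sim\sqrt{2/\pi}\,td .$$
Since $\chi^2=\|A_\omega g\|^2+a_0^2$, we get $a_0\sim\chi$ and $\omega=1+o(1)$. Therefore $A_\omega\preceq(1+o(1))A$. By (19) and (4),
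$$k\le(1+C\eta)\operatorname{tr}A_0+CL/\eta .$$

**The rounding error.** We have $(m-1)^2\|w-s\|^2=\sum_j\psi(h_j/t)$, where $\psi(y)=(m-1)^2\mathrm{dist}(y,\mathcal A_m)^2\mathbf 1_{|y|\le1}$. This function takes values in $[0,1]$ and has integral $2/3$. For a Gaussian vector, Bernstein's inequality bounds the sum by
$$(1+\eta)\sqrt{2/\pi}\,td/3+CL/\eta .$$
The sum is $\mathrm{poly}$-Lipschitz in $(h,t)$ for $t\in[1/\mathrm{poly},1]$. A net in $t$ and the transfer argument of C.1 give the same bound for our $h$ and $t$. As $\varepsilon\le\|w-s\|^2/\|s\|^2$, we conclude that
$$\varepsilon\operatorname{tr}\Lambda\le(1+C\eta)\,2\tau\operatorname{tr}A_0+o(H). \tag{20}$$

The vector $s-w$ is supported on the $o(d)$ coordinates with $|h_j|\le t$. Hence $\langle\hat w,s-w\rangle=o(\|s-w\|)$ and $\langle h,s-w\rangle=o(\sqrt d\,\|s-w\|)$. When $\varepsilon>0$, $e$ is the direction of $P_w(s-w)$, so $\langle h,e\rangle=o(\sqrt d)$. By (10), $|\kappa-\sigma/\chi|\le o(1)\sqrt\varepsilon$.

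**The remaining noise.** Equations (10) and (18) give
$$G\hat s=(\kappa-\sigma/\chi)g+(\sigma/\chi)\big[(I-A_\omega)g+a_0\hat v\big]+\sqrt\varepsilon\,\xi .$$
The first term has squared $\Lambda$-norm $o(H)$, by (20). Next, $(I-A_\omega)g=(I-A)(g+y)$, where $y=\frac{1-\omega}\omega A_\omega g$ has $\|y\|^2=o(H/\tau)$.

The vector $(I-A)(g+y)$ equals $(I-A_0)P_v(g+y)$ plus a multiple of $\hat v$ of size $O(\sqrt L+\|y\|)=o(\sqrt d)$. Since $(I-A_0)\Lambda(I-A_0)=\Gamma\preceq\tau I$, replacing $P_v(g+y)$ by $g$ makes an error of squared $\Lambda$-norm $o(H)$. Altogether,
$$G\hat s=a_1\hat v+n+n',\qquad a_1\sim\sqrt{2d/\pi},\qquad n=(I-A_0)g+\sqrt\varepsilon\,\xi,\qquad\|n'\|_\Lambda^2=o(H).$$
By (4), (11) and (20),
$$\|n\|_\Lambda^2\le(1+C\eta)\big(\operatorname{tr}\Gamma+2\tau\operatorname{tr}A_0\big)=(1+C\eta)H,\qquad|\langle n,v-\theta_*\rangle_\Lambda|\le o(\sqrt H)\,\|v-\theta_*\|_\Lambda .$$
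Evaluate $\|\delta G\hat s-\theta_*\|_\Lambda^2$ at $\delta=\|v\|/a_1$ and rescale $\eta$. ∎

### C.4 Proof of Theorem 3

Each column is used $O(1)$ times, which gives the operation count.

Suppose $\|y_i\|\le d_i/2$, as holds for $i=0$. Block $i$ is independent of $y_i$, and w.o.p. $\sum_j|\langle G_j,\hat y_i\rangle|\ge d_i/2$. The running sum therefore reaches $\|y_i\|$ and then stays within $C\sqrt L$ of it. The signs are independent of the components of the columns orthogonal to $\hat y_i$. Adding an independent normal variable along $\hat y_i$, we can write
$$e_{i+1}=(I-E_i)e_i+\sqrt{d_i}\,z_i+b_i\hat y_i,\qquad|b_i|\le C\sqrt{d_iL},$$
with independent standard Gaussian vectors $z_i$. Since $d_i\le8d_{i+1}$, we get $\|y_{i+1}\|\le\sqrt{d_i}\,(\sqrt{r_{i+1}}+C\sqrt L)\le d_{i+1}/2$. The induction continues, and
$$e_0-Gs=e_{N+1}=\sum_{i=0}^N(I-E_{i+1})\big(\sqrt{d_i}\,z_i+b_i\hat y_i\big).$$

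Let $S=\sum_j\lambda_j\min(j,d)$. By (1), at least half of $\operatorname{tr}\Lambda$ comes from indices $j>\frac12\log^2d$. Hence $S\ge cn_0\operatorname{tr}\Lambda$ and $S\ge cn_0^2\lambda_1$. Monotonicity of the eigenvalues also gives $S\ge\frac14j\lambda_j\min(j,d)$ for each $j$.

The Gaussian part of $e_{N+1}$ has independent coordinates with variances
$$v_j=\sum_{i:\,r_{i+1}<j}d_i\le C(\min(j,d)+n_0).$$
Thus $\sum_j\lambda_jv_j\le CS$ and $\max_j\lambda_jv_j\le CS/n_0$. By (4), its squared $\Lambda$-norm is at most $CS$ w.o.p.

The same bounds on $S$ give $\|(I-E_{i+1})\hat y_i\|_\Lambda^2\le CS/d_i^2$. The other part therefore has $\Lambda$-norm at most $C\sqrt{LS}\sum_id_i^{-1/2}=o(\sqrt S)$. Take $\delta=2\|v\|/d_0$ in the definition of $D(s)$. ∎

## D DERIVATION OF THE POWER-LAW RATES

We prove Corollary 1. Enlarge $C_0$ if needed so that $m\le d^{C_0}$, and write $\approx$ for equality up to powers of $\log d$.

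The spectrum $\lambda_j'=\max(j,n_0)^{-\alpha}$ satisfies (1), and $\Lambda'\preceq\Lambda\preceq n_0^\alpha\Lambda'$. With $\theta_*$ fixed, replacing $\Lambda$ by $\Lambda'$ changes $D$ and $R$ by a factor of at most $n_0^\alpha$. We may therefore apply Theorems 1–3 to $\Lambda'$.

Splitting the sum at $j=\rho^{-1/\alpha}$ gives
$$R(\rho)=\sum_{j\le p}\frac{\rho\,j^{-\beta}}{j^{-\alpha}+\rho}\approx\rho^{\nu}$$
for $\rho$ between $d^{-\alpha}$ and $1$, up to logarithmic factors.

Here $\tau\approx1/(dm^2)$ and $H\approx\sum_j\min(\lambda_j',\tau)\approx\tau^{1-1/\alpha}$. Hence
$$\rho_m\approx d^{-(2-1/\alpha)}m^{-2(1-1/\alpha)}.$$
The bound on $m$ gives $\rho_m/\tau\approx(dm^2)^{1/\alpha}/d\le d^{-2\eta/\alpha}$. So $\rho_m=o(\tau)$ and $\rho_m=o(\bar\lambda)$, and Theorems 1 and 2 give the first row.

The second row follows from Theorem 3, since $d^{-2}\sum_j\lambda_j'\min(j,d)\approx d^{-\min(\alpha,2)}$. The third row is Lemma 2. ∎
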